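\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Go}{\ensuremath{\mathsf{G}}}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}\xspace}
\newcommand{\IALC}{\ensuremath{\mathfrak{I}\mathcal{ALC}}\xspace}
\newcommand{\IALCQ}{\ensuremath{\mathfrak{I}\mathcal{ALCQ}}\xspace}
\newcommand{\GF}[1]{\ensuremath{\mathsf{G}\text{-}\mathcal{#1}(F)}}
\newcommand{\GIF}[1]{\ensuremath{\mathsf{G}\text{-}\mathfrak{I}\mathcal{#1}(F)}}
\newcommand{\ExpTime}{\textsc{ExpTime}\xspace}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\MF}{\mathfrak{M}_F}
\newcommand{\ra}{\Rightarrow}
\newcommand{\axiom}[1]{\langle #1\rangle}
\newcommand{\atLeast}[3]{{\ge}#1\,#2.#3}
\newcommand{\cl}{\operatorname{cl}}
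\newcommand{\val}{\mathsf{val}}
\newcommand{\body}{\mathsf{arg}}
\newcommand{\Le}{\mathsf{Le}}
\newcommand{\Lt}{\mathsf{Lt}}
\newcommand{\Succ}{\mathsf{Succ}}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\Goal}{\mathsf{Goal}}
\newcommand{\step}{\mathsf{step}}

\title{Reasoning in Infinitely Valued \Go-\IALCQ\\ with O-minimal Connectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fuzzy Description Logics (FDLs) under G\"odel semantics are among the few that
stay decidable when general concept inclusions meet infinitely many truth
degrees. In particular, local consistency in \Go-\IALCQ is \ExpTime-complete.
Applications often call for further connectives, such as hedges or aggregation
operators. We determine exactly when the result survives the addition of a fixed
finite set of o-minimal connectives, which may have any arity and need not be
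continuous. If the resulting structure of truth values is $\omega$-categorical,
then consistency is \ExpTime-complete, over witnessed and over general models,
even for the G\"odel versions of $\mathcal{SHIQ}$, $\mathcal{SHOQ}$, and
$\mathcal{SHOI}$. Otherwise, local consistency is undecidable already without
number restrictions. For piecewise linear and for semialgebraic connectives with
rational coefficients, this holds for ontologies with rational and algebraic
degrees, respectively. In general, the upper bound holds for every fixed finite
set of degrees, and undecidability for some finite set.
\end{abstract}

\section{Introduction}

Description Logics (DLs) represent the knowledge of an application domain by
\emph{concepts}, which classify individuals, and \emph{roles}, which relate
them. An \emph{ontology} contains assertions about named individuals and
\emph{general concept inclusions (GCIs)} that constrain all individuals. The
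basic reasoning task is to decide whether an ontology is consistent. For the
prototypical DL \ALC, this task is \ExpTime-complete~\cite{Schild}.

Many notions, such as having a fever, apply only to some extent. Fuzzy
Description Logics (FDLs) therefore give concepts and roles degrees from
$[0,1]$, and interpret conjunction by a t-norm. Reasoning is often restricted to
\emph{witnessed} models, in which the suprema and infima that interpret
quantifiers are attained~\cite{Hajek}. For most t-norms, GCIs and an involutive
negation suffice to make consistency undecidable~\cite{BaPe,CeSt,Limits}.

The G\"odel t-norm $\min\{x,y\}$ behaves better. Borgwardt, Distel, and
Pe\~naloza showed that \Go-\IALC is \ExpTime-complete over witnessed
models~\cite{KR14} and over general models~\cite{DL14}. Borgwardt and
Pe\~naloza~\cite{Source} added qualified number restrictions, and proved that
local consistency in \Go-\IALCQ is \ExpTime-complete over witnessed models. They
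also extended their reduction to full consistency in the sublogics of
$\mathcal{SROIQ}$ that omit one of nominals, inverse roles, and number
restrictions, and presented a tableau algorithm for
\Go-$\mathcal{SROIQ}$~\cite{FroCoS,IJAR}.

All these results keep the same truth functions: the minimum, its residuum, and
$1-x$. In practice one also wants axioms like
\[ \mathsf{very}(\mathsf{Feverish})\sqcap
   \mathsf{mean}(\mathsf{Tired},\mathsf{Dehydrated})\sqsubseteq\mathsf{Urgent}, \]
where $\mathsf{very}$ may denote squaring. Such hedges have a long history in
FDLs~\cite{Hedges}, and Fuzzy OWL\,2 offers both modifiers and weighted
sums~\cite{FuzzyOWL}. Shifts by rational constants can be added to \ALC under
Zadeh semantics without losing decidability~\cite{GSW}. The classification
in~\cite{Limits}, on the other hand, concerns the connectives that come from a
continuous t-norm. This leaves the question of which connectives are compatible
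with the results for G\"odel semantics.

In this paper, we answer this question for every finite set $F$ of connectives
for which the structure $\MF=([0,1],<,1-x,F)$ is o-minimal. This covers all
connectives that are defined by finitely many cases from polynomials and
exponentials. If $\MF$ is $\omega$-categorical, then consistency is
\ExpTime-complete in \GF{SHIQ}, \GF{SHOQ}, and \GF{SHOI}. If it is not, then
local consistency in \GIF{ALC} is undecidable. Both statements hold for witnessed
and for general models. The first holds for every fixed finite set of degrees in
the axioms, and the second for a suitable one. For piecewise linear or
semialgebraic connectives with rational coefficients, both hold with rational or
algebraic degrees, respectively, as part of the input
(Theorem~\ref{thm:main}). The case $F=\emptyset$ contains the theorem
of~\cite{Source}. To our knowledge, the bound for general models with number
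restrictions is new even in this case.

The upper bound builds on the insight of~\cite{KR14,Source} that only the order
between degrees matters, and on the treatment of unattained suprema
in~\cite{DL14}. Role inclusions are handled by automata, as
in~\cite{HKS,FroCoS}. Homogeneous structures play a similar part for DLs with
concrete domains~\cite{LuMi,BaRy}, where type elimination also gives \ExpTime
bounds~\cite{BDK,BBDK}. Our main contribution is the converse. Pillay and
Steinhorn~\cite{PiSt} classified the $\omega$-categorical o-minimal structures,
and the \emph{charts} used below are a version of their normal form. However,
their analysis concerns arbitrary first-order formulas, while an ontology
directly expresses only existential conditions on degrees. We show that every
failure of $\omega$-categoricity can be seen through existential formulas that
bound certain functions from above and below, and that such bounds suffice to
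simulate counter machines.

\section{Preliminaries}

The residuum of the minimum is given by $x\ra y:=1$ if $x\le y$, and $x\ra y:=y$
otherwise. A \emph{connective} is a function $f\colon[0,1]^k\to[0,1]$. We fix a
finite set $F$ of connectives, which is not part of the input.

A \emph{role} is a role name $r$ or its inverse $r^-$, where $(r^-)^-=r$.
\emph{Concepts} have the form
\[ \top\mid A\mid\{a\}\mid\lnot C\mid C\sqcap D\mid C\to D\mid f(C_1,\dots,C_k)
   \mid\forall r.C\mid\atLeast{n}{r}{C}, \]
for a concept name $A$, an individual name $a$, a role $r$, $f\in F$, and
$n\ge1$ written in binary. An interpretation $\Imc$ has a non-empty domain
$\Delta^\Imc$. It maps individual names to elements, concept names to functions
$\Delta^\Imc\to[0,1]$, and role names to functions
$\Delta^\Imc\times\Delta^\Imc\to[0,1]$. We put $(r^-)^\Imc(d,e):=r^\Imc(e,d)$.
The nominal $\{a\}$ has value $1$ at $a^\Imc$ and $0$ elsewhere. The
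constructors $\top,\lnot,\sqcap,\to,f$ are evaluated pointwise by
$1$, $1-x$, $\min$, $\ra$, $f$, and
\begin{align*}
 (\forall r.C)^\Imc(d)&:=\inf_{e}\ r^\Imc(d,e)\ra C^\Imc(e),\\
 (\atLeast{n}{r}{C})^\Imc(d)&:=\sup_{e_1,\dots,e_n\text{ distinct}}\
     \min_{i}\min\{r^\Imc(d,e_i),C^\Imc(e_i)\},
\end{align*}
where $\sup\emptyset=0$. We write $\bot$ for $\lnot\top$, $C\sqcup D$ for
$\lnot(\lnot C\sqcap\lnot D)$, $\exists r.C$ for $\atLeast{1}{r}{C}$, and
$\triangle C$ for $\lnot C\to\bot$. The last concept has value $1$ where $C$ has
value $1$, and $0$ elsewhere. For a word $w$ of roles, $w^\Imc$ is the
$\sup$-$\min$ composition of its letters; the empty word denotes the identity.

An \emph{ontology} $\Omc$ is a finite set of axioms of three kinds.
\begin{itemize}
\item An \emph{order assertion} $\axiom{\alpha\bowtie\beta}$ or
 $\axiom{\alpha\bowtie q}$, with ${\bowtie}\in\{<,\le,=,\ge,>\}$, compares
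 expressions $a{:}C$ and $(a,b){:}r$, which denote $C^\Imc(a^\Imc)$ and
 $r^\Imc(a^\Imc,b^\Imc)$.
\item A \emph{GCI} $\axiom{C\sqsubseteq D\ge q}$ requires
 $\min\{q,C^\Imc\}\le D^\Imc$ everywhere. We omit $q$ if it is $1$.
\item A \emph{role inclusion} $\axiom{w\sqsubseteq r\ge q}$ requires
 $\min\{q,w^\Imc\}\le r^\Imc$ everywhere. Unless stated otherwise, $w$ is a
 single role or $w=rr$.
\end{itemize}
The numbers $q\in[0,1]$ are the \emph{degrees} of $\Omc$. Let $L_q(r)$ be the set
of words derivable from $r$ by the rules $s\mapsto s_1\dots s_k$ and
$s^-\mapsto s_k^-\dots s_1^-$, for all inclusions $s_1\dots s_k\sqsubseteq s$ of
degree at least $q$. Every model satisfies $\min\{q,w^\Imc\}\le r^\Imc$ for
$w\in L_q(r)$. As usual, $\atLeast{n}{r}{C}$ with $n\ge2$ is allowed only if $r$
is \emph{simple}, that is, if all words in $L_q(r)$, $q>0$, have length one.

The logic \GF{SHIQ} omits nominals, \GF{SHOQ} omits inverse roles, and \GF{SHOI}
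omits number restrictions with $n\ge2$. The logic \GIF{ALCQ} has no nominals,
inverse roles, or role inclusions, and \GIF{ALC} is its fragment with $n=1$. An
ontology is \emph{consistent} if it has a model. \emph{Local consistency} is the
case of one individual name and no role assertions. A model of $\Omc$ is
\emph{witnessed} if the infima and non-empty suprema are attained for all
concepts occurring in $\Omc$. The definition in~\cite{Source} asks for witnesses
for all concepts; we will see that for \GIF{ALCQ} this gives the same
consistency problem.

We now turn to the structure $\MF:=([0,1],<,1-x,(f)_{f\in F})$. It is
\emph{o-minimal} if every subset of $[0,1]$ that is first-order definable with
parameters is a finite union of points and intervals. This holds whenever $F$ is
definable in the real exponential field~\cite{Wilkie}. By the Ryll-Nardzewski
theorem~\cite{Hodges}, $\MF$ is \emph{$\omega$-categorical} iff, for each $n$,
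only finitely many $n$-ary relations are definable without parameters. In that
case, the number of elements definable from an $n$-tuple is bounded in terms of
$n$.

To keep track of degrees, we fix an elementary substructure $K$ of $\MF$. One can
always take $K=[0,1]$. We call $F$ \emph{piecewise linear} or
\emph{semialgebraic} if the graphs of its members are Boolean combinations of
linear or polynomial inequalities with rational coefficients. In these cases, we
let $K$ consist of the rational or the algebraic numbers in $[0,1]$,
respectively. An algebraic number is given by an integer polynomial and an
isolating interval.

A \emph{chart} consists of a finite set $P$ with $\{0,1\}\subseteq P\subseteq[0,1]$
and a map $h\colon[0,1]\setminus P\to\mathbb{R}$. Its \emph{pieces} are the
points of $P$ and the open intervals between them. We require that the
restriction $h_I$ of $h$ to each interval piece $I$ is a homeomorphism onto some
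interval $(j,j+1)$, $j\in\mathbb{Z}$. Every increasing bijection $\sigma$ of
$\mathbb{R}$ that fixes the integers induces an increasing bijection of $[0,1]$,
which fixes $P$ and acts on $I$ as $h_I^{-1}\circ\sigma\circ h_I$. We call these
maps \emph{rescalings}. Their orbits on $[0,1]^n$ are called \emph{regions}, in
analogy with timed automata~\cite{AlDi}.

Two tuples are in the same region iff corresponding entries lie in the same
piece and their $h$-values are ordered in the same way. Hence there are
$2^{O(n\log n)}$ regions in $[0,1]^n$, each described by a list of pieces and a
total preorder. Regions are convex in the coordinates given by $h$, and thus
connected. The dimension of a region is the number of distinct $h$-values in its
tuples.

We call $F$ \emph{ordinal} if, for some chart, the graphs of $1-x$ and of all
$f\in F$ are unions of regions. All rescalings are then automorphisms of $\MF$,
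and so $\MF$ is $\omega$-categorical. For example, $\emptyset$ is ordinal by
$P=\{0,\frac12,1\}$ and $h(x)=2\min\{x,1-x\}$. More generally, let $P$ consist of
the multiples of $\frac1{2m}$, and let
$h(x)=2m\cdot\operatorname{dist}(x,\frac1m\mathbb{Z})$. This chart works for all
connectives that select one of finitely many terms $\pm x_i+\frac km$ or
$\frac km$ according to comparisons between such terms.

\section{Deciding Consistency}\label{sec:upper}

Let $F$ be ordinal, with a fixed chart, and let $\Omc$ be an ontology in
\GF{SHIQ}, \GF{SHOQ}, or \GF{SHOI} that mentions at least one individual name.
For each expression $(a,b){:}r$ in $\Omc$, we add the assertions
\begin{equation}\label{eq:roles}
 \axiom{b{:}B_b\ge1}\quad\text{and}\quad\axiom{a{:}\exists r.B_b\le(a,b){:}r},
\end{equation}
where $B_b$ is a fresh concept name. This preserves consistency, since $B_b$ can
be interpreted as $\{b\}$.

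Let $Q$ consist of $1$ and the positive degrees of role inclusions. For $q\in Q$,
let $S_q(r)$ be the set of one-letter words in $L_q(r)$. Then $L_q(r)$ is the
union of $S_q(r)$ and the languages $S_q(s)^+$ for those $s\in S_q(r)$ such that
$s$ or $s^-$ is declared transitive to degree at least $q$. We can thus compute
in polynomial time a finite automaton $\mathbf{A}_{q,r}$ for $L_q(r)$ without
$\varepsilon$-transitions or useless states.

We treat both kinds of restrictions $D$ in $\Omc$ at once, by the following
notation for maps $v$ from concepts to $[0,1]$:
\[
\begin{array}{c|cccc}
 D & n_D & x*_Dy & \val_D(v) & \body_D(v)\\\hline
 \atLeast{n}{r}{C} & n & \min\{x,y\} & v(D) & v(C)\\
 \forall r.C & 1 & 1-(x\ra(1-y)) & 1-v(D) & 1-v(C)
\end{array}
\]
In both cases, $*=*_D$ preserves suprema in each argument and satisfies $0*y=0$,
$1*y=y$, and $\min\{x,x'\}*y=x*(x'*y)$.

A \emph{vector} $v$ assigns a value in $[0,1]$ to every subconcept of $\Omc$ and
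to every triple $(D,q,z)$, where $D$ is a restriction on a role $r$ with $n_D=1$,
$q\in Q$, and $z$ is a state of $\mathbf{A}_{q,r}$. It must respect the pointwise
constructors and the GCIs, and satisfy
\[ \body_D(v)\le v(D,q,z)\ \text{ for final }z,\qquad
   q*_Dv(D,q,z)\le\val_D(v)\ \text{ for initial }z. \]
A \emph{role vector} $\rho$ assigns a value to the role names of $\Omc$ and their
inverses, such that $\min\{q,\rho(s)\}\le\rho(r)$ for $s\in S_q(r)$. We put
$\rho^-(r):=\rho(r^-)$. A \emph{neighbor} is a pair $(\rho,u)$ of a role vector
and a vector.

A \emph{test} consists of a number $n$, a \emph{contribution} $c(\rho,u)$, and a
\emph{target} $t(v)$. Each restriction $D$ on a role $r$ has the \emph{main test}
\[ n=n_D,\qquad c=\rho(r)*_D\body_D(u),\qquad t=\val_D(v). \]
If $n_D=1$, then each transition $z\xrightarrow{s}z'$ of each $\mathbf{A}_{q,r}$
gives a further test
\[ n=1,\qquad c=\rho(s)*_Du(D,q,z'),\qquad t=v(D,q,z). \]
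A family of neighbors, possibly infinite and with repetitions, \emph{fits} $v$ if
\begin{itemize}
\item[(U)] for every test, fewer than $n$ members have $c>t(v)$; and
\item[(L)] for every main test, either $t(v)=0$, or at least $n$ members have
 $c\ge t(v)$, or $t(v)$ is the supremum of those contributions that are smaller
 than $t(v)$.
\end{itemize}
For witnessed semantics, the last alternative of (L) is dropped. For a main
test, (U) and (L) together say that $t(v)$ is the supremum, over all choices of
$n$ members, of their least contribution. A neighbor is \emph{harmless} for $v$
if $c\le t(v)$ holds in all tests. Adding harmless neighbors preserves fitting.

A \emph{labeling} consists of a set $\Delta$, an interpretation of the individual
names of $\Omc$ in $\Delta$, vectors $v_d$, and role vectors
$\rho_{de}=\rho_{ed}^-$ for $d,e\in\Delta$. It must give nominals their correct
values and satisfy the order assertions, where $a{:}C$ is read as $v_a(C)$ and
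$(a,b){:}r$ as $\rho_{ab}(r)$. It is \emph{correct} if
$(\rho_{de},v_e)_{e\in\Delta}$ fits $v_d$ for all $d\in\Delta$.

\begin{lemma}\label{lem:label}
$\Omc$ is consistent iff it has a correct labeling.
\end{lemma}
\begin{proof}
From a model $\Imc$, take the values of concepts and roles, and let $v_d(D,q,z)$
be the supremum of $w^\Imc(d,e)*_D\body_D(v_e)$ over all $e$ and all words $w$
accepted from state $z$. The condition on final states follows from $1*y=y$. The
condition on initial states follows from $\min\{q,w^\Imc\}\le r^\Imc$. The tests
for transitions hold since $sw$ is accepted from $z$ whenever $w$ is accepted
from $z'$. The main tests hold by the semantics.

Conversely, take a correct labeling, and write $w^\rho$ for the $\sup$-$\min$
composition of its role values along $w$. Put $A^\Imc(d):=v_d(A)$ and
\[ r^\Imc(d,e):=\sup\{\min\{q,w^\rho(d,e)\}\mid q\in Q,\ w\in L_q(r)\}. \]
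This is compatible with inverses, since the rules for $L_q$ are symmetric. It
satisfies each inclusion $\axiom{s_1\dots s_k\sqsubseteq r\ge q}$ with $q>0$,
since $w_i\in L_{q_i}(s_i)$ implies
$w_1\dots w_k\in L_{\min\{q,q_1,\dots,q_k\}}(r)$. Moreover,
$r^\Imc(d,e)\ge\rho_{de}(r)$, with equality for simple roles.

Let $D$ be a restriction on $r$ with $n_D=1$, and let $w\in L_q(r)$ be accepted
from the initial state $z$. Applying (U) backwards along an accepting run gives
$w^\rho(d,e)*_D\body_D(v_e)\le v_d(D,q,z)$. Hence
$r^\Imc(d,e)*_D\body_D(v_e)\le\val_D(v_d)$. So in every main test, replacing
$\rho_{de}(r)$ by $r^\Imc(d,e)$ preserves the supremum and its witnesses. By
induction on concepts, $C^\Imc(d)=v_d(C)$ for all subconcepts $C$. Finally,
\eqref{eq:roles} gives $r^\Imc(a^\Imc,b^\Imc)=\rho_{ab}(r)$ for every expression
$(a,b){:}r$ in $\Omc$. Thus all axioms hold.
\end{proof}

We next break labelings into small parts. A \emph{core} is a labeling, not
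necessarily correct, whose domain $N$ contains only named elements. Given a core,
an \emph{edge} is a tuple $(o,u,\rho,v)$ that describes an unnamed element with
vector $v$, reached by the role vector $\rho$ from a parent with vector $u$.
Either $o\in N$ is the parent and $u=v_o$, or $o=\bullet$ marks an unnamed parent.
All nominals must have value $0$ in $v$.

A set $H$ of edges \emph{supports} this edge if there are
\begin{itemize}
\item role vectors $\lambda_a$ for $a\in N\setminus\{o\}$, called \emph{links},
 such that $(\lambda_a^-,v)$ is harmless for $v_a$, and
\item a family of edges $(\bullet,v,\rho_i,u_i)\in H$, called \emph{children},
\end{itemize}
such that $(\rho^-,u)$, the $(\lambda_a,v_a)$, and the $(\rho_i,u_i)$ together
fit $v$. It \emph{supports the core} if for each $a\in N$ there is a family of
children $(a,v_a,\rho_i,u_i)\in H$ such that $(\rho_{ab},v_b)_{b\in N}$ and the
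$(\rho_i,u_i)$ together fit $v_a$.

\begin{lemma}\label{lem:support}
$\Omc$ has a correct labeling iff there are a core and a set $H$ of edges that
supports the core and all edges in $H$.
\end{lemma}
\begin{proof}
Given $H$, start from the core and repeatedly create new elements for the
children in a chosen support. Connect each new element to its parent as its edge
prescribes, and to the other elements of $N$ by its links. All remaining pairs
get the zero role vector. Each element now has the neighbors listed in its
support, and all its other neighbors are harmless. So the labeling is correct.

Conversely, take a correct labeling on $\Delta$, and let the core be its
restriction to the named elements. For \GF{SHIQ}, let $H$ contain all
$(o,v_d,\rho_{de},v_e)$ with $d,e\in\Delta$ and either $o=\bullet$ or $o=d\in N$.
Such an edge is supported by zero links and one child for each $e'\ne d$.

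For the other two logics, use only $e\notin N$, and put $o=d$ if $d\in N$ and
$o=\bullet$ otherwise. Take the links $\lambda_a=\rho_{ea}$ and one child for
each $e'\notin N\cup\{d\}$. This reproduces the neighbors of $e$. In \GF{SHOI},
all tests have $n=1$, so the links are harmless by (U). In \GF{SHOQ}, set the
values of inverse roles in $\lambda_a$ to $0$. The result is still a role vector.
Since tests read only role names, its contributions at $e$ are unchanged and
those at $a$ are $0$.

In all cases, the core is supported by giving each $a\in N$ one child for every
$e\notin N$.
\end{proof}

For \GIF{ALCQ} under witnessed semantics, this proof uses only zero links, and
finitely many children suffice for (L). In the resulting model, each element has
finitely many successors of positive degree. The union of infinitely many
disjoint copies of it has witnesses for all concepts, as required
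in~\cite{Source}.

\begin{lemma}\label{lem:upper}
Given $\Omc$ and the region of the tuple of its degrees, consistency can be
decided in exponential time, for witnessed and for general models.
\end{lemma}
\begin{proof}
All the conditions above are invariant under rescalings that fix the degrees of
$\Omc$. A core has polynomially many entries, so we can enumerate the
exponentially many cores up to such rescalings. Fix one, and let $\bar c$ list
its entries and the degrees of $\Omc$.

Let $H_0$ be the set of all edges, and let $H_{i+1}$ consist of the edges in
$H_i$ that $H_i$ supports. Each $H_i$ is invariant under the rescalings that fix
$\bar c$. Hence membership of $(o,u,\rho,v)$ depends only on $o$ and the region
of $(\bar c,u,\rho,v)$. After exponentially many rounds, the sequence stabilizes
at the largest set that supports all its own edges. By Lemmas~\ref{lem:label}
and~\ref{lem:support}, it remains to test support in exponential time.

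Consider an edge with last component $v$. The rescalings that fix $\bar c$ and
$v$ have finitely many common fixed points, including all targets $t(v)$. They
act transitively on each open interval between consecutive fixed points. Call a
child \emph{close} for a test if its contribution lies in such an interval whose
upper endpoint is $t(v)$. We claim that the last alternative of (L) can be
replaced by the existence of a harmless close child. If that alternative holds
with $t(v)>0$, then infinitely many children are close, and by (U) all but
finitely many children are harmless. Conversely, a harmless close child has
rescaled copies whose contributions converge to $t(v)$ from below. These copies
are harmless and belong to $H_i$, so they can be added.

The \emph{profile} of a family records, for each test, the numbers of members
with $c>t(v)$ and with $c\ge t(v)$, both truncated at $n$, and whether some
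harmless child is close. It determines whether the modified conditions hold.
There are exponentially many profiles, and every family has the profile of a
finite subfamily. The region of $(\bar c,v,\rho',u')$ determines whether
$(\rho',u')$ is available as a child or as a link to a given $a$, and how it
changes a profile. Every region that extends the region of $(\bar c,v)$ is
realized over the given $v$, and different neighbors can be chosen
independently. So we can compute all attainable profiles: start with the parent,
add one link for each $a\in N\setminus\{o\}$, and close under adding children.
This takes exponential time. Support of the core is tested in the same way.
\end{proof}

The form of the role inclusions was used only to bound the size of the automata.
For regular complex role inclusions, automata of exponential size can be
constructed~\cite{HKS}, and the same proof gives a doubly exponential bound.

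\section{Encoding Counter Machines}\label{sec:lower}

From now on, \emph{definable} means definable in $\MF$ with parameters from $K$,
and \emph{existential} means so definable by an existential formula.

A \emph{ruler} consists of open intervals $I_1,\dots,I_m\subseteq(0,1)$ with
endpoints in $K$, an existential set $\Theta\subseteq[0,1]^k$ with $k\ge0$, and
continuous strictly monotone maps $g_i^\theta\colon I_i\to(0,1)$ for
$\theta\in\Theta$, such that
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item the relations $y<g_i^\theta(x)$ and $y>g_i^\theta(x)$ on
 $\Theta\times I_i\times[0,1]$ are existential; and
\item there is no finite bound on the sizes of the sets $\Omega_\theta(x)$ of
 points reachable from $x$ by repeatedly applying
 $g_1^\theta,\dots,g_m^\theta$.
\end{enumerate}
The graphs of the maps need not be existential. We show that a ruler leads to
undecidability, using an intermediate formalism.

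A \emph{program} is a finite set of clauses
\[ \mathsf{P}(x_1,\dots,x_k)\leftarrow\varphi\land
   \mathsf{P}_1(\bar z_1)\land\dots\land\mathsf{P}_l(\bar z_l)\qquad(l\ge0), \]
where the constraint $\varphi$ is an existential formula and the $\bar z_j$ are
tuples of variables. The body may use variables that are not in the head. A
\emph{derivation} is a possibly infinite tree. Each node carries a clause and an
assignment into $[0,1]$ that satisfies its constraint. It has one child for each
body atom, and the instantiated head of that child is the instantiated atom.

\begin{lemma}\label{lem:program}
From a program with a nullary predicate $\Goal$, one can compute a local
\GIF{ALC} ontology $\Omc$ with the following properties. If $\Goal$ has a finite
derivation, then $\Omc$ has a finite model. If $\Omc$ has a model, then $\Goal$
has a derivation. The degrees of $\Omc$ are $1$ and the numbers $q,1-q$ for the
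parameters $q$ of the program.
\end{lemma}
\begin{proof}
By adding variables to the clauses, we may assume that all constraints are
quantifier-free. Represent the variable $x_i$ by a concept name $X_i$, and the
parameter $q$ by a name $C_q$ with $\axiom{\top\sqsubseteq C_q\ge q}$ and
$\axiom{\top\sqsubseteq\lnot C_q\ge1-q}$. Terms then become concepts, and
$s\le t$ is expressed by $\triangle(s\to t)$. So each constraint $\varphi$ is
expressed by a $\{0,1\}$-valued concept $[\varphi]$.

Take concept names $A_{\mathsf P}$ for the predicates, concept names $B_c$ for
the clauses, and role names $r_{c,j}$ for the body atoms. Add the assertion
$\axiom{a{:}A_{\Goal}\ge1}$ and the GCIs
\begin{align*}
 \triangle A_{\mathsf P}&\sqsubseteq\textstyle\bigsqcup_{c\text{ has head }\mathsf P}\triangle B_c,\\
 \triangle B_c&\sqsubseteq[\varphi]\sqcap\exists r_{c,1}.\triangle A_{\mathsf P_1}
    \sqcap\dots\sqcap\exists r_{c,l}.\triangle A_{\mathsf P_l},\\
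 \tau(X_i)&\sqsubseteq\forall r_{c,j}.\tau(X_p).
\end{align*}
The last GCI is included whenever $x_i$ is the $p$-th argument of the $j$-th body
atom of $c$, and $\tau(X)$ ranges over $X$, $\lnot X$, $\triangle X$, and
$\triangle\lnot X$. A finite derivation of $\Goal$ is a model, with its tree edges
as role connections of degree $1$.

Conversely, let $\Imc$ be a model with $A_{\mathsf P}^\Imc(d)=1$. Then
$B_c^\Imc(d)=1$ for some clause $c$ with head $\mathsf P$, and the values
$X_i^\Imc(d)$ satisfy its constraint. For each $j$, there is an $e$ with
$A_{\mathsf P_j}^\Imc(e)=1$ such that $r_{c,j}^\Imc(d,e)$ is positive and exceeds
all those numbers $X_i^\Imc(d)$ and $1-X_i^\Imc(d)$ that are below $1$. The last
GCI now forces $X_p^\Imc(e)=X_i^\Imc(d)$. For $0<X_i^\Imc(d)<1$ this follows from
the first two choices of $\tau$, and otherwise from the last two. Iterating from
$a^\Imc$ gives a derivation.
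\end{proof}

Now fix a ruler. All predicates below have extra arguments $\theta,t_0,t_1$,
which are passed on unchanged and omitted from the notation. Let $T:=(t_0,t_1)$,
and let $\delta(x)\in\mathbb{N}\cup\{\infty\}$ be the least number of
applications of the maps $g_i=g_i^\theta$ that take $x$ into $T$. A point $x$
will represent the counter value $\delta(x)$. We compare such values in the style
of the stage comparison theorem~\cite{Mosch}. Since the maps cannot be evaluated
exactly, we compute with enclosing intervals. That undecidability can tolerate
imprecision is known from timed and hybrid systems~\cite{HeRa}.

The letters $X,Y$ now stand for pairs of variables, read as non-empty closed
intervals. Let $\step_i(X,X')$ say that $X\subseteq I_i$ and that $g_i$ maps both
endpoints of $X$ into the interior of $X'$. This is existential by (R1), and it
implies $g_i(X)\subseteq X'$. For all $i\le m$ and $S\subseteq\{1,\dots,m\}$,
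take the clauses
\begin{align*}
 \Le(X,Y)&\leftarrow X\subseteq T,\\
 \Le(X,Y)&\leftarrow\step_i(X,X')\land\Lt(X',Y),\\
 \Lt(X,Y)&\leftarrow Y\cap T=\emptyset\land\bigwedge_{j\notin S}Y\cap I_j=\emptyset
     \land\bigwedge_{j\in S}\big(\step_j(Y,Y_j)\land\Le(X,Y_j)\big),\\
 \Succ(x,y)&\leftarrow\Lt([x,x],[y,y])\land\step_i([y,y],Y)\land\Le(Y,[x,x]).
\end{align*}

\begin{lemma}\label{lem:sound}
For all $\theta\in\Theta$ and all $T$, if $\Succ(x,y)$ has a derivation, then
$\delta(y)=\delta(x)+1$, where $\infty+1=\infty$.
\end{lemma}
\begin{proof}
We claim for $x\in X$ and $y\in Y$ that a derivation of $\Lt(X,Y)$ implies
$\delta(x)+1\le\delta(y)$, and that a derivation of $\Le(X,Y)$ implies
$\delta(x)\le\delta(y)$. This is trivial for $\delta(y)=\infty$. Otherwise we use
induction on $\delta(y)$, treating $\Lt$ first.

If $\Lt(X,Y)$ is derivable, then $y\notin T$. So there is a $j$ with $y\in I_j$
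and $\delta(g_j(y))=\delta(y)-1$. This $j$ must belong to $S$, and
$g_j(y)\in Y_j$. The induction hypothesis for $\Le(X,Y_j)$ gives
$\delta(x)\le\delta(y)-1$. If $\Le(X,Y)$ is derivable, then either $\delta(x)=0$,
or $\delta(x)\le\delta(g_i(x))+1\le\delta(y)$ by the claim for $\Lt$.

The clause for $\Succ$ therefore yields
$\delta(x)+1\le\delta(y)\le\delta(g_i(y))+1\le\delta(x)+1$.
\end{proof}

\begin{lemma}\label{lem:complete}
For every $N\ge1$, there are $\theta\in\Theta$, $T$, and $x_0,\dots,x_N$ such
that $x_0\in T$ and each $\Succ(x_k,x_{k+1})$, $k<N$, has a finite derivation.
\end{lemma}
\begin{proof}
By (R2), choose $\theta$ and $x_N$ such that $\Omega:=\Omega_\theta(x_N)$ has more
than $(m+1)^N$ elements. This remains true under small changes of $x_N$, since
the maps are continuous and have open domains. As the maps are injective, only
countably many points can reach an endpoint of some $I_i$. We may thus assume
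that $\Omega$ contains no such endpoint.

Some $x_0\in\Omega$ is reachable from $x_N$ in $N$ steps but not in fewer. Choose
$T\ni x_0$ such that its endpoints are outside the countable set $\Omega$ and it
contains no point reachable in fewer than $N$ steps. A shortest path
$x_N,\dots,x_0$ then satisfies $\delta(x_k)=k$.

Let $x,y\in\Omega$ with $\delta(x)<\infty$. We claim that if
$\delta(x)\le\delta(y)$, then $\Le(X,Y)$ has a finite derivation for all
sufficiently short $X\ni x$ and $Y\ni y$, and likewise for $\Lt$ if
$\delta(x)<\delta(y)$. We use induction on $\delta(x)$, treating $\Le$ first.

If $\delta(x)=0$, then a short $X$ lies in $T$. Otherwise choose $i$ with
$\delta(g_i(x))=\delta(x)-1$. Apply the induction hypothesis for $\Lt$ to a short
$X'$ that has $g_i(x)$ in its interior. By continuity, $\step_i(X,X')$ holds for
short $X$. For $\Lt$, take $S:=\{j\mid y\in I_j\}$. Since $y$ is not an endpoint
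of $T$ or of any $I_j$, a short $Y$ misses $T$ and all $I_j$ with $j\notin S$.
For $j\in S$ we have $\delta(x)\le\delta(g_j(y))$, so the claim for $\Le$ and
continuity provide $Y_j$.

The lemma follows by applying the claim for $\Lt$ to $(x_k,x_{k+1})$ and the
claim for $\Le$ to $(x_k,x_k)$.
\end{proof}

\begin{lemma}\label{lem:lower}
If $\MF$ has a ruler, then there is a finite set $V\subseteq K$ such that local
consistency of \GIF{ALC} ontologies with degrees in $V$ is undecidable. This
holds for general, for witnessed, and for finite models.
\end{lemma}
\begin{proof}
Consider deterministic two-counter machines that start with empty counters and
have an accepting and a rejecting halting state. Since they simulate Turing
machines~\cite{Minsky}, no decidable set contains all accepting machines and no
rejecting one.

Given a machine with initial state $p_0$, add the clause
$\Goal\leftarrow\theta\in\Theta\land x\in T\land\Run_{p_0}(x,x)$, where $\Goal$
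has no extra arguments. If state $p$ increments the first counter and moves to
$p'$, add
\[ \Run_p(x,y)\leftarrow\Succ(x,x')\land\Run_{p'}(x',y). \]
If $p$ moves to $p'$ when this counter is zero, and otherwise decrements it and
moves to $p''$, add
\[ \Run_p(x,y)\leftarrow x\in T\land\Run_{p'}(x,y),\qquad
   \Run_p(x,y)\leftarrow\Succ(x',x)\land\Run_{p''}(x',y). \]
Treat the second counter symmetrically. The accepting state gets a clause with
an empty body, and the rejecting state gets no clause.

If the machine accepts, then Lemma~\ref{lem:complete}, with $N$ bounding its
counters, gives a finite derivation of $\Goal$. By Lemma~\ref{lem:sound}, the
triples $(p,\delta(x),\delta(y))$ in any derivation of $\Goal$ follow the run of
the machine. So there is no derivation if the machine rejects. The ontology of
Lemma~\ref{lem:program} thus has a finite, hence witnessed, model in the first
case, and no model in the second. Its degrees depend only on the ruler.
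\end{proof}

\section{Classifying the Connectives}\label{sec:class}

It remains to show that the two preceding sections cover all cases. For the
lemmas of this section, we assume that \emph{$\MF$ is o-minimal and has no
ruler}. Our aim is to prove that $F$ is ordinal.

We use the following standard facts~\cite[Chapters 3 and 4]{vdD}.
\begin{itemize}
\item Finitely many definable sets have a common decomposition into finitely
 many cells. A cell of dimension $d$ is homeomorphic to $\mathbb{R}^d$, and is
 the graph of a continuous map on an open set in $d$ of the coordinates.
\item The domain of a definable unary function splits into finitely many points
 and intervals, on each of which the function is continuous and either constant
 or strictly monotone.
\item The finite members of a definable family have bounded size.
\item Dimension is definable in families, invariant under definable bijections,
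 and additive along fibers. For non-empty definable $X$, we have
 $\dim(\cl X\setminus X)<\dim X$, and the boundary $\partial X$ has empty
 interior.
\end{itemize}
Since $K$ is an elementary substructure, the decompositions can be chosen over
$K$, and finite definable sets consist of points over $K$. Topological notions
refer to $(0,1)^n$. A \emph{box} is a product of non-empty open intervals.

A homeomorphism $g\colon I\to J$ between open subintervals of $(0,1)$ is
\emph{certified} if the relations $y<g(x)$ and $y>g(x)$ on $I\times[0,1]$ are
existential. The endpoints of $I$ and $J$ are then in $K$. Certified maps are
closed under inverses and under restriction to intervals with endpoints in $K$.
They are also closed under composition: for increasing $g$, for instance,
$y<g(g'(x))$ holds iff there is a $z$ with $y<g(z)$ and $z<g'(x)$.

A \emph{hyperplane} is a set of the form $\{x_i=c\}$. A \emph{sheet} is a set
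$\{x_i\in I,\ x_j=g(x_i)\}$, where $i\ne j$ and $g$ is continuous and strictly
monotone on the open interval $I$. Its \emph{type} consists of $\{i,j\}$ and the
direction of $g$. A \emph{wall} is a hyperplane with $c\in K$ or a sheet with
certified $g$.

A chart is \emph{certified} if $P\subseteq K$ and its \emph{transition maps}
$h_J^{-1}\circ h_I$, for pieces with $h(I)=h(J)$, are certified. Its regions are
then definable. Its open regions are existential, since they are given by strict
comparisons. The complement of their union is a finite union of walls. By
convexity, the closure of a box lies in an open region iff all its corners do,
and this is again an existential condition.

\begin{lemma}\label{lem:refine}
Given finitely many walls and certified charts, there is a certified chart in
which all these walls, and all regions of these charts, are unions of regions.
\end{lemma}
\begin{proof}
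Let $G$ consist of the certified maps involved and their inverses. Since $G$ is
not a ruler, all its orbits are finite. Let $P\subseteq K$ be the union of the
orbits of $0$, $1$, the constants involved, and the endpoints of the domains of
the maps in $G$. Each interval piece of $P$ is contained in or disjoint from the
domain of each $g\in G$. In the first case, $g$ maps it onto an interval piece,
because $P$ is closed under $g$ and $g^{-1}$.

Consider the compositions of maps from $G$ that take an interval piece to itself.
An increasing one has finite orbits, and is therefore the identity. So each piece
has at most one decreasing one, which has a unique fixed point. These fixed
points lie in $K$, and by conjugation they form a set closed under $G$. Add them
to $P$. A decreasing composition swaps the two halves of its old piece, so the
identity is now the only composition that takes a piece to itself.

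Hence there is at most one composition between any two pieces. In the $j$-th
class of mutually connected pieces, map one piece homeomorphically onto
$(j,j+1)$, and transport this map to the other pieces along the compositions.
This defines a certified chart. Its rescalings are increasing, fix the given
constants, and commute with $G$. They therefore preserve the given walls and
regions.
\end{proof}

The absence of rulers also excludes functions that truly depend on two
arguments.

\begin{lemma}\label{lem:web}
Let $I,J$ be open intervals with endpoints in $K$. There is no continuous
function $f\colon I\times J\to(0,1)$, strictly monotone in each argument, for
which $y<f(x,s)$ and $y>f(x,s)$ are existential.
\end{lemma}
\begin{proof}
Suppose there is one. By continuity, there are open intervals $I_0\subseteq I$
and $J_0\subseteq J$ such that $f(I_0\times J_0)\subseteq f(I\times\{t\})$ for
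all $t\in J_0$. Their endpoints can be taken in $K$. For $\theta=(s,t)\in J_0^2$,
define $g^\theta\colon I_0\to I$ by $f(g^\theta(x),t)=f(x,s)$. This map is
strictly increasing, and jointly continuous in $\theta$ and $x$.

Comparing $y\in I$ strictly with $g^\theta(x)$ amounts to comparing $f(y,t)$
strictly with $f(x,s)$. This can be expressed by quantifying over a point between
the two, so (R1) holds. The map $g^\theta$ is the identity for $s=t$, and has no
fixed point for $s\ne t$. If $t\ne s$ is close enough to $s$, any prescribed
number of iterates of a given point are thus defined and distinct. So (R2) holds,
and we have a ruler.
\end{proof}

Call a definable set $Z\subseteq(0,1)^n$ \emph{detectable} if the statement that
a box meets $Z$ is existential in the endpoints of the box. Projections of
detectable sets are detectable. So are their intersections with open regions of
certified charts, by quantifying over smaller boxes. Moreover, suppose that
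$\psi$ is a conjunction of strict inequalities between variables and elements of
$K$. Then
\begin{equation}\label{eq:open}
 \exists\bar p_1,\dots,\bar p_k\in Z\ \ \psi(\bar p_1,\dots,\bar p_k,\bar y)
\end{equation}
is existential. To see this, replace each $\bar p_i$ by a box that meets $Z$, and
impose the inequalities on the appropriate endpoints. The next lemma is the
central step.

\begin{lemma}\label{lem:walls}
Every detectable set $Z\subseteq(0,1)^n$ with empty interior is covered by
finitely many walls.
\end{lemma}
\begin{proof}
We use induction on $n$. For $n=1$, the set $Z$ is a finite subset of $K$. Let
$n\ge2$.

\emph{Step 1: splitting $Z$ into patches.}
A \emph{patch} is a definable, relatively open subset of $Z$ that is the graph of
a continuous map on an open set in some of the coordinates. These coordinates are
\emph{free}, and the others are \emph{dependent}. We require each dependent
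coordinate, as a function of any single free coordinate, to have the same local
behavior throughout the patch: strictly increasing, strictly decreasing, or
constant.

There are finitely many patches whose union is dense in $Z$. Indeed, let
$d=\dim Z$ and decompose $Z$ into cells. In the domain of a $d$-dimensional cell,
each line parallel to an axis has only finitely many points that show none of the
three behaviors in that direction. These points thus form a set of dimension less
than $d$. After subdividing, we may assume that the behavior is uniform on each
$d$-dimensional cell. Remove from each such cell the closures of all other cells.
This leaves patches that cover $Z$ up to a set of dimension less than $d$. The
part of $Z$ outside their closures is relatively open and of smaller dimension,
and we repeat the construction on it.

\emph{Step 2: a dependent coordinate varies with at most one free coordinate.}
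Let $x_j=f(\bar x)$ be a dependent coordinate of a patch. Choose a box $B$ with
endpoints in $K$ such that $Z\cap B$ is the part of the patch over a box $B_0$ in
the free coordinates. On $B_0$, the function $f$ is weakly monotone in each
variable. For $\bar x\in B_0$, we have $y>f(\bar x)$ iff there is a
$\bar p\in Z\cap B$ such that $p_j<y$ and, for each free coordinate $i$,
\[ p_i>x_i\ \text{ if $f$ is non-decreasing in $x_i$},\qquad p_i<x_i\ \text{ otherwise}. \]
One direction follows from monotonicity, and the other from continuity. By
\eqref{eq:open}, $y>f(\bar x)$ is existential, and symmetrically so is
$y<f(\bar x)$. If $f$ were strictly monotone in two variables, then fixing the
others in $K$ would contradict Lemma~\ref{lem:web}.

If $x_j$ varies with no free coordinate, then it is constant on each of the
finitely many components of the patch. The patch is then covered by finitely many
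hyperplanes, which are walls. Suppose instead that $x_j$ varies only with $x_i$.
For fixed $x_i$, it is locally constant on a set with finitely many components.
So the projection of the patch to $(x_i,x_j)$ has finite fibers. By cell
decomposition, apart from finitely many values of $x_i$, this projection consists
over each of finitely many intervals of continuous graphs $g_1<\dots<g_m$. Each
of its points lies on an arc within it that is strictly monotone in the given
direction, so all $g_k$ are strictly monotone in this direction. Thus the patch
is covered by finitely many hyperplanes and sheets of a single type. We do not
yet know that these sheets are walls.

\emph{Step 3: isolating one type.}
Fix a type, say $\{i,j\}$ and increasing. Let $\pi$ be the projection to
$(x_i,x_j)$, and let $Y$ be the union of the projections of the
$(n-1)$-dimensional patches of this type. We show that $Y$ is detectable.

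Every other patch is covered by finitely many hyperplanes and sheets of other
types. For patches of smaller dimension, this holds because they have two
dependent coordinates, at most one of which gives rise to the pair $\{i,j\}$.
Taking closures only adds hyperplanes. Hence $Z$ is covered by $\pi^{-1}(\cl Y)$
and some finite number $L$ of hyperplanes and sheets of other types.

Fix $N>2L$, and let $\Sigma:=\{s\in\{1,\dots,N\}^n\mid s_i=s_j\}$. A \emph{grid}
is a family $(\bar p^s)_{s\in\Sigma}$ of points of $Z$ such that $s_k<s'_k$
implies $p^s_k<p^{s'}_k$, for all $k$. We count the indices $s$ for which
$\bar p^s$ lies in one of the $L$ sets.
\begin{itemize}
\item For a hyperplane $\{x_k=c\}$, all these indices agree in $s_k$. For a
 decreasing sheet on $\{i,j\}$, they agree in $s_i$. In both cases, there are at
 most $N^{n-2}$ of them.
\item For a sheet on $\{k,l\}\ne\{i,j\}$, the pairs $(s_k,s_l)$ form a chain in
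 the product order, after reversing one coordinate if the sheet is decreasing. So
 there are fewer than $2N$ pairs, and fewer than $2N^{n-2}$ indices.
\end{itemize}
Since $2LN^{n-2}<N^{n-1}=|\Sigma|$, every grid has a point in $\pi^{-1}(\cl Y)$.
Conversely, an $(n-1)$-dimensional patch of our type is locally the product of an
increasing arc and a box, so it contains grids near each of its points. Therefore
a box $B$ meets $Y$ iff some grid lies in $\pi^{-1}(B)$. This is existential by
\eqref{eq:open}. For a decreasing type, use the condition $s_i+s_j=N+1$ in the
definition of $\Sigma$.

\emph{Step 4: isolating one sheet.}
As in Step~2, apart from finitely many values of $x_i$, the set $Y$ consists over
each of finitely many intervals $I$ of increasing graphs $g_1<\dots<g_m$. For
$x\in I$, we claim that $y>g_k(x)$ iff there are
$(a_1,b_1),\dots,(a_k,b_k)\in Y$ with
\[ x<a_1<\dots<a_k<\sup I\qquad\text{and}\qquad y>b_1>\dots>b_k. \]
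No two such points lie on the same increasing graph. So one of them lies on some
$g_l$ with $l\ge k$, which gives $y>g_k(x)$. Conversely, take the $a_\nu$ close
to $x$ and put $b_\nu:=g_{k+1-\nu}(a_\nu)$. Symmetrically, $y<g_k(x)$ is
expressed by $m-k+1$ points to the left of $x$. By \eqref{eq:open}, each $g_k$ is
certified. Decreasing graphs are handled by reversing the first coordinate. Thus
finitely many walls cover all $(n-1)$-dimensional patches.

\emph{Step 5: the remainder.}
By Lemma~\ref{lem:refine}, there is a certified chart whose open regions avoid
these walls. For each open region $U$, the set $Z\cap U$ is detectable and has
dimension at most $n-2$. Its projection to the first $n-1$ coordinates is
detectable and has empty interior. By induction, this projection is covered by
finitely many walls, and their preimages are walls that cover $Z\cap U$. Finally,
the complement of the open regions is itself a finite union of walls.
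\end{proof}

We want to apply this lemma to the boundary of a relation inside a region. The
obstacle is that a region of lower dimension is described by equations
$x_j=g(x_i)$, which may not be existential. We avoid these equations by counting
sections in a neighborhood of the region. For $E\subseteq X_1\times\dots\times X_e$,
a \emph{$k$-section} of $E$ is a subset of $\prod_{l\ne k}X_l$ obtained by fixing
the $k$-th component to an element of $X_k$.

\begin{lemma}\label{lem:structure}
Every relation $R\subseteq[0,1]^n$ that is definable without quantifiers is a
union of regions of some certified chart.
\end{lemma}
\begin{proof}
Call a region \emph{decided} if it is contained in $R$ or disjoint from $R$. We
show for $e=n,\dots,0$ that there is a certified chart in which all regions of
dimension greater than $e$ are decided. For $e=n$, take $P=\{0,1\}$ and $h(x)=x$.
The case $e=0$ proves the lemma, since regions of dimension $0$ are points.

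Suppose we have such a chart for some $e\ge1$, and let $\Gamma$ be a region of
dimension $e$. The coordinates that are not constant on $\Gamma$ form $e$
\emph{blocks} according to their $h$-values. Projecting to one representative per
block gives a homeomorphism $\pi$ from $\Gamma$ onto an open region
$U\subseteq(0,1)^e$. On $\Gamma$, each coordinate $x_i$ in a block is obtained
from its representative by a transition map $g_i$. Let $S:=\pi(R\cap\Gamma)$. We
will cover $U\cap\partial S$ by finitely many walls.

Consider boxes $B=J_1\times\dots\times J_e$ whose corners lie in $U$. Call such a
box \emph{plain} if $S\cap B$ has finitely many $k$-sections for every $k$. By
o-minimality, the points of $J_k$ with a given section form a finite union of
points and intervals. Hence $B$ is plain iff membership in $S$ on $B$ depends
only on the position of each coordinate relative to finitely many cut points. In
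a plain box, the section is locally constant at all but finitely many points of
$J_k$. These exceptional sets belong to a definable family, so their size is
bounded. Thus there is a number $M$ such that $B$ is plain iff $S\cap B$ has at
most $M$ $k$-sections for every $k$.

We claim that it is an existential condition on $B$ not to be plain. Let $X_k$ be
the product of the intervals $g_i(J_k)$, over all $i$ in block $k$. View
$X:=X_1\times\dots\times X_e$ as a subset of $[0,1]^n$ by filling in the constant
coordinates of $\Gamma$. Membership in $X_k$ is existential in the point and the
endpoints of $B$, since it involves only strict comparisons with certified maps.
The \emph{pattern} of an element of $X_k$ is the total preorder of its
$h$-values; it is \emph{trivial} if they are all equal.

Since $B\subseteq U$, the $h$-values of different blocks are strictly ordered in
the same way throughout $X$. So the region of a point of $X$ is determined by its
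$e$ patterns. This region is $\Gamma$ if all patterns are trivial. Otherwise it
has dimension greater than $e$, and is decided. This has two consequences for the
$k$-sections of $R\cap X$. Elements of $X_k$ with the same non-trivial pattern
have the same section. Two elements with trivial pattern have the same section
iff their representatives have the same $k$-section in $S\cap B$. There are at
most $n^n$ patterns, so $B$ is not plain iff $R\cap X$ has more than $M+n^n$
$k$-sections for some $k$. This can be stated by quantifying over $M+n^n+1$
elements of $X_k$ and, for each pair of them, a tuple that distinguishes their
sections. As $R$ is quantifier-free, the claim follows.

Let $Z$ be the definable set of all points of $U$ that lie in no plain box. It is
contained in $\partial S$, so it has empty interior. A box $B'$ meets $Z$ iff it
contains the closure of a box that has its corners in $U$ and is not plain.
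Indeed, small boxes around a point of $Z$ are not plain. Conversely, if the
closure of such a box misses $Z$, then by compactness it is covered by finitely
many plain boxes, whose cut points and endpoints show that it is plain. Thus $Z$
is detectable, and Lemma~\ref{lem:walls} covers it by finitely many walls.

Now consider $E:=(U\cap\partial S)\setminus Z$. Within a plain box, $\partial S$
is covered by finitely many hyperplanes. Hence countably many hyperplanes cover
$E$. If $E\ne\emptyset$, let $d=\dim E$. Only finitely many hyperplanes meet $E$
in dimension $d$. Their constants form a finite definable set, so they are walls.
Removing them leaves a set of smaller dimension. Otherwise, a $d$-dimensional
cell would be a countable union of closed nowhere dense subsets, contrary to
Baire's theorem. Iterating, we cover $E$ by finitely many walls.

Apply Lemma~\ref{lem:refine} to the current chart and to the walls found for all
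$\Gamma$. Let $\Gamma'$ be a new region of dimension at least $e$. If it lies in
an old region of dimension greater than $e$, then it is decided. Otherwise, it
has dimension $e$ and lies in some $\Gamma$ as above. Then $\pi(\Gamma')$ is an
open region of the new chart, so it avoids the walls, and hence $\partial S$.
Being connected, it is contained in $S$ or disjoint from $S$. So $\Gamma'$ is
decided, which completes the induction step.
\end{proof}

We can now drop the assumption that there is no ruler and state the main result.

\begin{theorem}\label{thm:main}
Let $F$ be a finite set of connectives such that $\MF$ is o-minimal. Then $F$ is
ordinal iff $\MF$ is $\omega$-categorical. The following holds for witnessed and
for general models.
\begin{enumerate}[label=(\alph*)]
\item If $\MF$ is $\omega$-categorical, then consistency and local consistency
 are \ExpTime-complete in \GIF{ALC}, \GIF{ALCQ}, \GF{SHIQ}, \GF{SHOQ}, and
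 \GF{SHOI}, for ontologies with degrees from any fixed finite set containing $1$.
 If $F$ is piecewise linear (semialgebraic), then the input may contain arbitrary
 rational (algebraic) degrees.
\item Otherwise, local consistency in \GIF{ALC} is undecidable for ontologies
 with degrees from some fixed finite set. If $F$ is piecewise linear
 (semialgebraic), then these degrees can be chosen rational (algebraic).
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $\MF$ has a ruler. All elements of $\Omega_\theta(x)$ are definable
from $\theta$, $x$, and the finitely many parameters of the ruler. By (R2), $\MF$
is not $\omega$-categorical, and so $F$ is not ordinal. Lemma~\ref{lem:lower}
gives the conclusion of (b).

Suppose that $\MF$ has no ruler. Apply Lemma~\ref{lem:structure} to the graphs of
$1-x$ and of all $f\in F$, and combine the charts by Lemma~\ref{lem:refine}. Then
$F$ is ordinal by a certified chart, and $\MF$ is $\omega$-categorical. The upper
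bound in (a) follows from Lemma~\ref{lem:upper} once we know the region of the
degrees. For a fixed finite set of degrees, this is fixed information. In the
piecewise linear and semialgebraic cases, note that the region of a tuple is
determined by the regions of its pairs of entries. These are finitely many fixed
semialgebraic sets defined over the algebraic numbers, and membership of a pair
of algebraic numbers in them can be tested in polynomial time~\cite{BPR}.

For the lower bound, we reduce classical \ALC concept satisfiability with respect
to GCIs~\cite{Schild}. Write all concepts using $\lnot$, $\sqcap$, and $\exists$.
Replace each concept name $A$ by $\triangle A$ and, recursively, each
$\exists r.C$ by $\lnot\triangle\lnot\exists r.C$. Assert the given concept to
degree $1$. Classical models remain models. Conversely, a fuzzy model yields a
classical one by taking the elements of degree $1$ for concept names and the
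pairs of positive degree for roles.
\end{proof}

The criterion is easy to apply to the usual hedges.

\begin{corollary}
Let $\MF$ be o-minimal, and suppose that a continuous surjection
$f\colon[0,1]\to[0,1]$ other than $x$ and $1-x$ is definable in $\MF$ without
parameters. Then case (b) of Theorem~\ref{thm:main} applies.
\end{corollary}
\begin{proof}
If $F$ is ordinal, then the graph of $f$ is a union of regions. So
$f(P)\subseteq P$, and on each interval piece $f$ is either a constant from $P$
or a transition map. Being surjective, $f$ permutes the interval pieces. It is
thus injective outside $P$, and by continuity strictly monotone. Hence $f$ or
$1-f$ is increasing. This function maps every piece to itself and preserves $h$,
so it is the identity.
\end{proof}

This covers $x^2$, $\sqrt{x}$, and $\min\{2x,1\}$. Applied to $x\otimes x$, it
also covers every semialgebraic continuous t-norm $\otimes$ other than the
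minimum, in line with~\cite{Limits}.

Connectives that are decidable separately may fail to be so together. Let
$f_1(x):=\min\{\frac14+x,\frac12\}$ and $f_2(x):=\min\{\frac14+4x^2,\frac12\}$.
Each $\{f_i\}$ is ordinal: let $P$ consist of the multiples of $\frac14$, put
$h(x)=4f_i(x)-1$ on $(0,\frac14)$ and $h(x)=4x-1$ on $(\frac14,\frac12)$, and
extend by $h(1-x)=h(x)$. Together, they define the map $x\mapsto4x^2$ on
$(0,\frac14)$, which has infinite orbits. So $\{f_1,f_2\}$ falls under case (b).

\section{Conclusions}

We have determined the finite o-minimal sets of connectives that can be added to
\Go-\IALCQ without losing decidability. They are those that, in a suitable
chart, only compare degrees and move them between finitely many intervals. For
these sets, and with degrees as in Theorem~\ref{thm:main}, consistency remains
\ExpTime-complete in considerably more expressive logics, with or without the
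restriction to witnessed models. No complexity between \ExpTime and
undecidability occurs.

Several questions are not settled here. We have not given an algorithm that
decides whether a given set of connectives is ordinal. For connectives that are
not piecewise linear, the undecidability proof may use finitely many irrational
degrees, and we do not know whether they can always be avoided. Our upper bound
does not cover the combination of nominals, inverse roles, and number
restrictions. Finally, the elimination procedure always takes exponential time. A
translation into classical ontologies in the style of~\cite{Source} would be
better suited for implementation.

\end{document}
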